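\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fin}{\hfill$\square$\medskip}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Recovering the spectrum of a time-warped Gaussian process:
analytic, generic and rough covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian process is observed after an arbitrary increasing
change of time, which may depend on the path. When the covariance $r$ is
twice differentiable and $r,r',r''\in L^q$ for some finite $q$, it is
shown that the asymptotic covariance of the level crossings determines
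exactly the occupation measure of the curve $(r,|r'|,r'')$ away from the
origin, up to units. Within this class the spectrum is therefore
identifiable, up to the unit of time, for generic covariances, and also
among all covariances analytic on $(0,\infty)$, which include the
standard sea spectra. For H\"older continuous processes with infinite
second spectral moment, identifiability holds without exception. A
two-sample test that is invariant under warping is obtained as an
application.
\end{abstract}

\section{Introduction}\label{intro}

Functional data are usually registered before they are compared: the
time axis of each curve is deformed so that its landmarks fall at common
positions \citep{rs}. Differences due to timing disappear in this
process, and one would like to know which other differences disappear
with them.

Let $X$ and $Y$ be centered stationary Gaussian processes on $\R$, with
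continuous nonconstant paths and covariances $r_X$ and $r_Y$. We say
that $Y$ is a \emph{warp} of $X$ if copies of the two processes can be
defined on one probability space, together with a random increasing
homeomorphism $\theta$ of $\R$, in such a way that
\begin{equation}\label{warp}
Y(t)=X(\theta(t))\quad\text{for all } t,\ \text{almost surely.}
\end{equation}
No smoothness is required of $\theta$, and it may depend on $X$ in any
manner. If (\ref{warp}) holds, the two processes have the same
succession of values, and only a clock can tell them apart. This happens
when $r_Y(t)=r_X(ct)$ for a constant $c>0$. The question considered here
is whether it can happen in any other way.

Related questions have been studied in several settings. \citet{ps}
characterize the processes that a deterministic deformation of time
makes stationary, and \citet{fournier} obtains information on a
deterministic deformation of an isotropic field from its excursion sets.
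\citet{cp} use the variation measure $|\mathrm{d}X|$ to show that random
warps are identifiable when the latent curves have rank one, and give
counterexamples in rank two. They point out the problem of finding
minimal assumptions on the latent process for identifiability.
\citet{rmc} construct signatures of a periodic signal from the order and
heights of its extrema. In (\ref{warp}) the warp is random, and the
latent process may have infinite rank.

Our starting point is the work of \citet{boq}, which we describe in more
detail. They cut records of sea surface elevation into waves, register
the waves to $[0,1]$, and compare two samples by a quadratic form in
empirical means of linear functionals. After normalizing the energy,
they still detect a difference between two sea states whose spectra have
different shapes. Since registration has removed the periods, they
suggest that the test responds to the dispersion and shape of the
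spectrum, and they leave open the relation between spectrum and wave
shape.

Problem (\ref{warp}) is the version of their question in which every
possible registration is allowed and the order of the waves is kept. For
a smooth record, all that remains is the sequence of heights of the
maxima and minima. This is also the form in which loads are stored for
fatigue analysis. Moreover, two standard models for the asymmetry of
real waves are deformations of a Gaussian sea. The transformed Gaussian
model $g(X)$ deforms the vertical axis \citep{rjl}, and the Lagrange
model \citep{lindgren}, as long as the surface does not fold, deforms
the horizontal axis in a way that depends on the path. We shall allow an
unknown $g$ as well.

Write $\lambda_\gamma$ for the absolute moment of order $\gamma$ of the
spectral measure. Let $\C$ be the class of processes such that
\[
\lambda_2<\infty\quad\text{and}\quad r,\,r',\,r''\in L^q(\R)\ \text{ for
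some integer } q\ge2 .
\]
By the Hausdorff--Young inequality, it is enough to have a spectral
density $S$ with $(1+\omega^2)S\in L^1\cap L^p$ for some $p>1$. Long
memory is thus allowed, and so is $\lambda_4=\infty$, which is the usual
case for sea spectra. A process in $\C$ is \emph{normalized} if
$\lambda_0=\lambda_2=1$; this is a choice of units for height and time.
Put
\[
J(t)=\big(r(t),\,|r'(t)|,\,r''(t)\big),\quad t\ge0,\qquad J(\infty)=0,
\]
and let $\mu$ be the image of Lebesgue measure on $(0,\infty)$ under
$J$, restricted to $\R^3\setminus\{0\}$.

\begin{theo}\label{th1}
Let $X,Y\in\C$ be normalized, and suppose that $Y$ is a warp of $g(X)$,
where $g$ is a nonrandom increasing homeomorphism of $\R$. Then $g$ is
the identity and $\mu_X=\mu_Y$. Furthermore, $r_X=r_Y$ on $\R$ in each
of the following cases:
\begin{itemize}
\item[(a)] $J_X$ is one-to-one on $[0,\infty]$;
\item[(b)] $r_X$ and $r_Y$ are real analytic on $(0,\infty)$;
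\item[(c)] $r_X$ is real analytic at the origin.
\end{itemize}
\end{theo}

In (a) and (c), $Y$ is any normalized member of $\C$. Condition (a) asks
that a curve in three-dimensional space have no double point. It holds
for almost every member of a four-parameter family of perturbations of
any covariance in $\C$ (Proposition \ref{generic}), which is what we
mean by generic. Case (b) includes the Pierson--Moskowitz, JONSWAP and
Torsethaugen spectra. For rough processes no such conditions are needed.

\begin{theo}\label{th2}
Suppose that $X$ has $\lambda_2=\infty$ and $\lambda_\gamma<\infty$ for
some $\gamma>0$. If (\ref{warp}) holds for a centered stationary
Gaussian process $Y$, then there is a constant $c>0$ such that
$\theta(t)=\theta(0)+ct$ for all $t$, almost surely, and
$r_Y(t)=r_X(ct)$.
\end{theo}

A rough path carries its own clock, an idea familiar from quadratic
variation \citep{baxter}. A differentiable path does not, and Theorem
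\ref{th1} rests on a different mechanism. By Rice's formula, the mean
numbers of level crossings depend only on $\lambda_0$ and $\lambda_2$.
Their covariances have long been expressed as integrals involving $r$,
$r'$ and $r''$; see \citet{kratz} and \citet{aw}. We invert that
relation: Theorem \ref{th3} shows that the asymptotic covariance of the
crossings contains exactly the same information as $\mu$. The key step
is an identity showing that this covariance counts the intersections of
the curve $(r,r'^2)$ with a two-parameter family of parabolas. Recovering
a curve from such counts is an analogue of a problem of Steinhaus for
straight lines, treated by \citet{fast} and \citet{rich}; a direct proof
is given for our setting. We do not settle whether $r_X=r_Y$ must hold
in $\C$ when (a), (b) and (c) all fail.

Section \ref{sec2} introduces the statistics and proves their
invariance. Section \ref{sec3} contains the inversion theorem, and
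Section \ref{sec4} the proofs of Theorems \ref{th1} and \ref{th2}. Sea
spectra and the two-sample problem are discussed in Section \ref{sec5}.

\section{A family of statistics invariant under time warping}\label{sec2}

Let $X\in\C$ be normalized. Its paths are locally absolutely continuous.
The functions $r,r',r''$ are uniformly continuous and belong to $L^q$,
so they tend to zero at infinity. Hence $X$ is ergodic and, since $r$
and $-r''$ are characteristic functions, $|r(t)|<1$ and $|r''(t)|<1$ for
$t\neq0$. Also
\begin{equation}\label{a}
a(t):=\frac{r'(t)^2}{1-r''(t)^2}\le1,\qquad t>0,
\end{equation}
because $1-a(t)$ is the conditional variance of $X(0)$ given $X'(0)$ and
$X'(t)$. The exponent $q$ can always be increased, so two processes in
$\C$ may be given the same one.

Let $H_j$ be the Hermite polynomials,
$e^{\alpha u-\alpha^2/2}=\sum_jH_j(u)\alpha^j/j!$, and let $N_u[0,T]$ be
the number of crossings of level $u$ in $[0,T]$. The statistics to be
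considered are
\[
F_j(T)=\int_0^TH_j(X(t))\,|\mathrm{d}X(t)|=\int_\R H_j(u)N_u[0,T]\dd u .
\]
They do not depend on how the record is parametrized. For $j\geq1$ they
are centered, as $X(t)$ and $X'(t)$ are independent. For $j,k\ge q$
define
\begin{equation}\label{sigma}
\Sigma_{jk}=\int_\R\esp\big[H_j(X(0))H_k(X(t))\,|X'(0)X'(t)|\big]\dd t .
\end{equation}

\begin{prop}\label{clt}
For $j,k\ge q$ the integral (\ref{sigma}) converges absolutely,
$\esp F_j(T)F_k(T)/T\to\Sigma_{jk}$, and $\esp F_j(T)^4\le C_jT^2$ for
all $T>0$. Any finite number of the processes $T^{-1/2}F_j(T\,\cdot)$,
$j\ge q$, converge jointly in $C[0,\infty)$ to a Brownian motion with
covariance $\Sigma$.
\end{prop}
\emph{Proof:} This is the Breuer--Major theorem for the stationary
vector process $(X,X')$. Its marginal law is standard normal and its
covariances are in $L^q$, while $H_j(u)|v|$ has Hermite rank $j\geq q$
and moments of all orders. Under these conditions \citet[Lemma 3.1 and
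Sections 5.2 and 5.4]{nt} prove the integrability of the covariance, the
fourth moment bound, the asymptotic normality of each chaos component of
$T^{-1/2}F_j(T)$, and the uniform smallness in $L^2$ of the tail of the
chaos expansion. In each chaos, integrals over disjoint intervals have
covariance $o(T)$. Joint normality then follows from \citet{pt}, and
tightness from the moment bound. \fin

\begin{prop}\label{inv}
Let $X,Y\in\C$ be normalized, with $Y$ a warp of $g(X)$ as in Theorem
\ref{th1}. Then $g$ is the identity and $\Sigma^X_{jk}=\Sigma^Y_{jk}$
for all $j,k\ge q$.
\end{prop}
\emph{Proof:} We have $N^Y_{g(u)}[0,T]=N^X_u[\theta(0),\theta(T)]$. By
Rice's formula, each process crosses level $u$ at rate
$\pi^{-1}e^{-u^2/2}$. The ergodic theorem gives, for each $u$,
\[
\theta(T)/T\to\exp\{(u^2-g(u)^2)/2\}\quad\text{almost surely.}
\]
So $u^2-g(u)^2$ is constant. Taking $u=0$ and $u=g^{-1}(0)$ shows that
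the constant is zero. Hence $g(u)=u$ and $\theta(T)/T\to1$.

Now $F^Y_j(T)=F^X_j(\theta(T))-F^X_j(\theta(0))$. By the tightness in
Proposition \ref{clt}, $T^{-1/2}(F_j^Y(T)-F_j^X(T))\to0$ in probability.
This difference is bounded in $L^4$, so it tends to zero in $L^2$, and
the limiting covariances agree. \fin

\section{An inversion theorem for the covariance of the statistics}\label{sec3}

This section is devoted to the following result.

\begin{theo}\label{th3}
For normalized $X,Y\in\C$, one has $\Sigma^X_{jk}=\Sigma^Y_{jk}$ for all
sufficiently large $j$ and $k$ if and only if $\mu_X=\mu_Y$.
\end{theo}

\subsection{A formula for the covariance}

For a smooth function $\varphi(A,B)$ on $\R^2$ and $|z|<1$, define
\begin{equation}\label{lambda}
\begin{split}
\Lambda\varphi(x,y,z)={}&\varphi(0,x)
+\int_0^1\frac{\varphi(0,x)-\varphi(v^2y^2,x)}{v^2}\dd v\\
&+\int_0^z\frac{z-\zeta}{\sqrt{1-\zeta^2}}\;
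\varphi\Big(\frac{y^2}{1-\zeta^2},\,x+\frac{\zeta y^2}{1-\zeta^2}\Big)\dd\zeta .
\end{split}
\end{equation}
When $(x,y,z)=J(t)$, the function $\varphi$ is evaluated at points with
$0\le A\le a(t)$ and $|B|\le|r(t)|+a(t)$. By (\ref{a}) these lie in
$R=[0,1]\times[-2,2]$. If the derivatives of $\varphi$ of order less
than $q$ vanish at the origin, Taylor's formula gives
\[
|\Lambda\varphi(J(t))|\le C\|\varphi\|_{C^q(R)}\,(|r(t)|+a(t))^q .
\]
Since $a(t)\le Cr'(t)^2$ for $t\ge1$, for such $\varphi$ we can define
\begin{equation}\label{D}
\D\varphi=\int_0^\infty\Lambda\varphi(J(t))\dd t=\int\Lambda\varphi\dd\mu,
\qquad |\D\varphi|\le C\|\varphi\|_{C^q(R)} .
\end{equation}
Finally, let
\[
\E(A,B)=\exp\Big\{\alpha\beta B-\frac{\alpha^2+\beta^2}{2}A\Big\}
=\sum_{j,k\ge0}\E_{jk}(A,B)\frac{\alpha^j\beta^k}{j!\,k!} .
\]
Here $\E_{jk}=\E_{kj}$ is a homogeneous polynomial of degree $(j+k)/2$,
and is zero when $j+k$ is odd.

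\begin{prop}\label{formula}
For $j,k\ge q$, $\ \Sigma_{jk}=(4/\pi)\,\D\E_{jk}$.
\end{prop}
\emph{Proof:} Fix $t>0$ and write $(x,y,z)=(r(t),r'(t),r''(t))$. Let
\[
L=\esp\big[e^{\alpha X(0)-\alpha^2/2}\,e^{\beta X(t)-\beta^2/2}\,|X'(0)X'(t)|\big].
\]
The exponential factor has mean $e^{\alpha\beta x}$. Used as a weight,
it shifts the mean of $(-X'(0),X'(t))$ to $(\beta y,\alpha y)$. Thus
$L=e^{\alpha\beta x}\Psi(z)$, where
$\Psi(\zeta)=\esp|\xi+\beta y|\,|\xi'+\alpha y|$ for standard normal
$\xi,\xi'$ with correlation $\zeta$. Put $\psi(u)=\esp|\xi+u|$.
Differentiating in the correlation amounts to differentiating each of
the two factors \citep{price}. Therefore
$\Psi(0)=\psi(\alpha y)\psi(\beta y)$,
$\Psi'(0)=\psi'(\alpha y)\psi'(\beta y)$, and $\Psi''(\zeta)$ is four
times the density of $(\xi,\xi')$ at $(-\beta y,-\alpha y)$. That is,
\begin{equation}\label{second}
e^{\alpha\beta x}\Psi''(\zeta)=\frac{2}{\pi\sqrt{1-\zeta^2}}\;
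\E\Big(\frac{y^2}{1-\zeta^2},\,x+\frac{\zeta y^2}{1-\zeta^2}\Big).
\end{equation}
Let $U(y)=\int_0^y\psi'(\alpha v)\psi'(\beta v)\dd v$ and
$h(y)=\psi(\alpha y)\psi(\beta y)-\alpha\beta yU(y)$. Since
$\mathrm{d}x/\mathrm{d}t=y$ and $\mathrm{d}y/\mathrm{d}t=z$,
\begin{equation}\label{first}
e^{\alpha\beta x}\big(\Psi(0)+z\Psi'(0)\big)
=e^{\alpha\beta x}h(y)+\frac{\mathrm{d}}{\mathrm{d}t}\big[e^{\alpha\beta x}U(y)\big].
\end{equation}
From $\psi(u)-u\psi'(u)=\sqrt{2/\pi}\,e^{-u^2/2}$ we obtain
\[
h-yh'=\big(\psi(\alpha y)-\alpha y\psi'(\alpha y)\big)
\big(\psi(\beta y)-\beta y\psi'(\beta y)\big)
=\frac2\pi e^{-(\alpha^2+\beta^2)y^2/2}.
\]
The function $h$ is even and entire, and $h\mapsto h-yh'$ multiplies
$y^{2n}$ by $1-2n$. Comparing coefficients,
\begin{equation}\label{h}
h(y)=\frac2\pi\Big(1+\int_0^1\frac{1-e^{-(\alpha^2+\beta^2)v^2y^2/2}}{v^2}\dd v\Big).
\end{equation}
Taylor's formula for $\Psi$ at $0$, with (\ref{second})--(\ref{h}), now
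gives
\[
L=\frac2\pi\Lambda\E(J(t))+\frac{\mathrm{d}}{\mathrm{d}t}\big[e^{\alpha\beta x}U(y)\big].
\]
Take the coefficient of $\alpha^j\beta^k$ and integrate over $t>0$. The
coefficients of $e^{\alpha\beta x}U(y)$ are polynomials in $x,y$
divisible by $y$, so there are no boundary terms. The half-line $t<0$
gives the same expression with $j$ and $k$ interchanged. \fin

By (\ref{D}), this proves the ``if'' part of Theorem \ref{th3}. For the
rest of the section assume, increasing $q$ if necessary, that
$\Sigma^X_{jk}=\Sigma^Y_{jk}$ for all $j,k\ge q$. We first show that the
missing indices do no harm.

\begin{prop}\label{distr}
$\D_X\varphi=\D_Y\varphi$ for every smooth $\varphi$ that vanishes near
the origin.
\end{prop}
\emph{Proof:} For any smooth $\varphi$, let $\varphi_0$ be its Taylor
polynomial of degree $q-1$ at the origin, and set
$\Delta\varphi=(\D_X-\D_Y)(\varphi-\varphi_0)$. This functional is
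continuous for the norm of $C^q(R)$. The function
$G(\alpha,\beta)=\Delta\E=\sum g_{jk}\alpha^j\beta^k$ is entire, and
$g_{jk}=0$ for $j,k\ge q$ by Proposition \ref{formula}.

When $\beta=i\bar\alpha$, the exponent in $\E$ equals
$i(B|\alpha|^2-A\,\mathrm{Im}\,\alpha^2)$, which is purely imaginary.
Hence $|G(\alpha,i\bar\alpha)|\le C(1+|\alpha|^2)^q$. On the circle
$|\alpha|=\rho$, the $n$-th Fourier coefficient of this function is
\[
\sum_{j-k=n}i^kg_{jk}\,\rho^{j+k}.
\]
The sum is finite, because only terms with $\min(j,k)<q$ occur. It is a
polynomial bounded by $C(1+\rho^2)^q$, so $g_{jk}=0$ whenever $j+k>2q$.

It follows that $\Delta$ annihilates
$(\alpha\beta B-(\alpha^2+\beta^2)A/2)^n$ for all $\alpha,\beta$ and all
$n>q$. These powers span the homogeneous polynomials of degree $n$. Thus
$\Delta$ agrees on polynomials with a linear combination of derivatives
of order at most $q$ at the origin. Polynomials are dense in $C^q(R)$,
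and the result follows. \fin

\subsection{Intersections with parabolas}

On each component of $\{t>0:r'(t)\ne0\}$ the function $r$ is strictly
monotone. Define $W(r(t))=r'(t)^2$ for $t$ in the component, and $W=0$
on the rest of $\R$. We call these functions $W_i$ the \emph{branches}
of $r$. A branch is Lipschitz on $\R$. Where it is positive it is $C^1$,
with $W'(r(t))=2r''(t)\in(-2,2)$.

For each $\epsilon>0$, only finitely many components contain a point
with $a(t)\ge\epsilon$. Indeed, outside the first component $1-r''^2$ is
bounded below, so $|r'(t)|$ is bounded below at such points. They
therefore form a bounded set and, as $|r''|\le1$, the lengths of their
components are bounded below. In particular, the graphs of the branches
are locally finite in the upper half-plane $\{(x,w):w>0\}$.

By a \emph{parabola} we shall always mean a function
\[
P(x)=P_{A,B}(x)=A-(x-B)^2/A,\qquad A>0,\ B\in\R .
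\]
Let $n_i(A,B)$ be the number of $x\in\R$ with $W_i(x)=P_{A,B}(x)$.

\begin{prop}\label{crofton}
If $\varphi$ is smooth with compact support in $\{A>0\}$, then
\[
\D\varphi=\frac14\iint\varphi(A,B)\,A^{-3/2}\sum_i\big(n_i(A,B)-2\big)\dd A\dd B .
\]
Each $n_i$ is locally integrable, and for each $\epsilon>0$ all but
finitely many of them equal $2$ almost everywhere on $\{A\ge\epsilon\}$.
\end{prop}
\emph{Proof:} The first term of (\ref{lambda}) vanishes, and times with
$r'(t)=0$ contribute nothing. Fix a branch $W$, so that
$|\mathrm{d}t|=\mathrm{d}x/\sqrt{W(x)}$ and $z=W'(x)/2$. With $A=v^2y^2$
and $B=x$, the second term of (\ref{lambda}) contributes
\[
-\frac12\iint\varphi\,A^{-3/2}\,\ind\{W(B)>A\}\dd A\dd B .
\]
For the third term use the $C^1$ map
\[
(x,\zeta)\mapsto(A,B),\qquad A=\frac{W(x)}{1-\zeta^2},\quad B=x+A\zeta,
\]
defined for $W(x)>0$ and $|\zeta|<1$. Its Jacobian is
$2A(z-\zeta)/(1-\zeta^2)$. The preimages of $(A,B)$ correspond to the
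solutions of $W(x)=P(x)>0$, and at these $P'(x)=2\zeta$. By the area
formula, the contribution is
$\frac12\iint\varphi A^{-3/2}n^*\dd A\dd B$, where $n^*$ counts the
solutions with $\zeta$ strictly between $0$ and $z$. The same formula
shows that $n^*$ is locally integrable.

Discard the null set of $(A,B)$ that are critical values of this map, or
satisfy $A=W(B)$, or have $B\pm A$ at an end of the interval $\{W>0\}$.
Then all zeros of $W-P$ are simple, and $W-P>0$ outside $[B-A,B+A]$. The
number $n^*$ is that of the upcrossings of zero by $W-P$ to the left of
$B$, plus its downcrossings to the right of $B$. Since upcrossings and
downcrossings alternate, $n=2n^*+2\cdot\ind\{W(B)<A\}$. Hence
$n^*-\ind\{W(B)>A\}=(n-2)/2$, as required. If $a(t)<\epsilon$ on the
whole component, both terms on the left vanish for $A\ge\epsilon$. \fin

Give the branches of $r_X$ the sign $\varepsilon_i=1$, and those of
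$r_Y$ the sign $\varepsilon_i=-1$. Propositions \ref{distr} and
\ref{crofton} yield
\begin{equation}\label{count}
\sum_i\varepsilon_i\big(n_i(A,B)-2\big)=0\quad\text{for almost all }(A,B).
\end{equation}
We shall deduce that the signed multiplicity
\[
m(x,w)=\sum_i\varepsilon_i\ind\{W_i(x)=w\},\qquad w>0,
\]
vanishes identically.

\subsection{Recovery of the branches}

Through a point $(x_0,w)$ with $w>0$ there is exactly one parabola of
each slope $\sigma\in(-2,2)$, namely
\begin{equation}\label{pencil}
P(x)=w+\sigma d+\frac{\sigma^2-4}{4w}\,d^2,\qquad d=x-x_0 .
\end{equation}
Its derivative with respect to $\sigma$ is $d\,(1+\sigma d/(2w))$. The
second factor equals $1/(1\pm\sigma/2)$ at the roots of $P$, so
\begin{equation}\label{twist}
1+\sigma d/(2w)>0\quad\text{wherever }P\ge0 .
\end{equation}
Two parabolas (\ref{pencil}) with slopes $\sigma\neq\sigma'$ differ by
$(\sigma-\sigma')d$ times the average of their factors (\ref{twist}).
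Thus distinct parabolas meet at most once in the upper half-plane.

\begin{lem}\label{touch}
Let $f>0$ be Lipschitz on $[x_1,x_2]$ with constant less than $2$.
Suppose that, near each point of its graph over $(x_1,x_2)$, $m$ equals
$m_0\ne0$ times the indicator of that graph. Then $f$ is the restriction
of a parabola.
\end{lem}
\emph{Proof:} Suppose it is not. We first find a parabola that touches
$f$ strictly from one side. For $\kappa>0$ let
\[
A_\kappa(x)=f(x)/2+\sqrt{f(x)^2/4+\kappa(x-B)^2}
\]
be the positive solution $A$ of $f(x)=A-\kappa(x-B)^2/A$. As
$B\to\pm\infty$, the difference $A_1(x_1)-A_1(x_2)$ tends to
$(f(x_1)-f(x_2))/2\pm(x_2-x_1)$. These limits have opposite signs, so we
can fix $B$ with $A_1(x_1)=A_1(x_2)$. By assumption $A_1$ is not
constant.

Suppose that $A_1$ exceeds $A_1(x_1)$ somewhere. For $\kappa>1$ close to
$1$, the function $A_\kappa$ then attains its maximum $A^*$ at an
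interior point $x_0$. So $Q(x)=A^*-\kappa(x-B)^2/A^*$ lies above $f$ and
touches it at $x_0$, which forces $|Q'(x_0)|<2$. Let $P_0$ be the
parabola with the same value $w_0$ and slope $\sigma_0$ as $Q$ at $x_0$.
From $Q'^2-2QQ''=4\kappa$ and $P_0'^2-2P_0P_0''=4$ we get
\begin{equation}\label{strict}
P_0(x)-f(x)\ge P_0(x)-Q(x)=\eta d^2,\qquad \eta=(\kappa-1)/w_0>0 .
\end{equation}
In the other case, a minimum and $\kappa<1$ give $f-P_0\ge|\eta|d^2$,
and the argument below applies with the sign of $c$ reversed.

Let $P_{s,c}$ be the parabola with value $w_0+c$ and slope $\sigma_0+s$
at $x_0$. Then $(s,c)$ are smooth local coordinates for $(A,B)$. Fix a
small $\rho>0$. Let $n^0(s,c)$ count the solutions of $f=P_{s,c}$ with
$|d|<\rho$, and let $n_i^1(s,c)$ count those of $W_i=P_{s,c}$ with
$|d|\ge\rho$. By (\ref{count}) and the hypothesis on $m$, there is a
finite set of indices such that
\begin{equation}\label{split}
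m_0\,n^0(s,c)+\sum_i\varepsilon_in_i^1(s,c)=\text{constant}
\end{equation}
for almost all small $(s,c)$. We average (\ref{split}) in $s$ with
weight $\delta^{-1}\chi(s/\delta)$, where $\chi(u)=\max(1-|u|,0)$, and
let $\delta\to0$.

By (\ref{pencil}) and (\ref{strict}), $P_{s,c}-f\ge c+sd+\eta d^2/2$ for
small $(s,c)$, and $P_{s,c}-f=c$ at $x_0$. So, for small $\delta$ and
$|s|\le\delta$,
\[
n^0=0\ \text{ if }\ \delta^2/\eta<c<2\delta^2/\eta,\qquad
n^0\ge2\ \text{ if }\ -\delta^2<c<0 .
\]
The average of $n^0$ thus changes by at least $2$ between these two
ranges of $c$.

The points counted by $n^1_i$ satisfy $|d|\ge\rho$ and lie in a small
neighborhood of $\{P_0\ge0\}$. There $\partial P_{s,c}/\partial s$ is
bounded away from zero, by (\ref{twist}). By the implicit function
theorem, for small $(s,c)$ the equation $W_i(x)=P_{s,c}(x)$ is
equivalent to
\[
x\in O,\qquad s=u_c(x):=\Xi(x,W_i(x),c).
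\]
Here $O$ is the set of such $x$ at which $|W_i-P_0|$ is below a fixed
small number, and $\Xi$ has bounded first and second derivatives. In
particular $|u_c-u_0|+|u_c'-u_0'|\le C|c|$ almost everywhere on $O$. By
the area formula, the average of $n_i^1$ is
$\delta^{-1}\int_O\chi(u_c/\delta)|u_c'|\dd x$. For $c=O(\delta^2)$ this
differs from its value at $c=0$ by at most
\[
C\delta+C\int_{O\cap\{|u_0|\le2\delta\}}|u_0'|\dd x .
\]
The bound tends to zero, since $u_0'=0$ almost everywhere on
$\{u_0=0\}$. Choosing in each of the two ranges a value of $c$ for which
(\ref{split}) holds for almost every $s$, we reach a contradiction. \fin

\begin{prop}\label{zero}
$m(x,w)=0$ for all $x$ and all $w>0$.
\end{prop}
\emph{Proof:} Call a point of the upper half-plane \emph{regular} if,
in a neighborhood of it, $m$ is a finite linear combination (possibly
empty) of indicators of parabolas through that point. The coefficient of
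each parabola is uniquely determined, and is locally constant along the
parabola at regular points. The set $Z$ of nonregular points is closed
in the half-plane and is contained in the union of the graphs of the
branches. We claim that it is empty.

If not, choose $p\in Z$ lying on the least possible number of graphs.
Take an open rectangle $I\times K$ around $p$ that meets only the graphs
through $p$, with $I$ so short that these graphs stay in a compact
subinterval of $K$. By minimality, every point of $Z$ in the rectangle
lies on all of them. Let $Z_0\subset I$ be the projection of these
points. It is closed in $I$, and the graphs coincide over it. With
$m_0=m(p)$, we have $\sum_{w\in K}m(x,w)=m_0$ for all $x\in I$.

Let $I'$ be a component of $I\setminus Z_0$. All points of $I'\times K$
are regular. A parabola with nonzero coefficient at one of them keeps
that coefficient as we move along it. It therefore stays in the union of
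the graphs, and continues across all of $I'$. By compactness there are
finitely many such parabolas. So on $I'\times K$ the function $m$ is a
linear combination of their indicators, with coefficients adding to
$m_0$. If an end of $I'$ belongs to $Z_0$, they all pass through the
point of $Z$ above it.

Suppose that $x$ is isolated in $Z_0$, and let $p'$ be the point of $Z$
above it. Sum $m$ over a vertical section, near $p'$, of a narrow cone
with vertex $p'$ and axis of slope $\sigma$. On either side of $p'$,
this shows that the coefficient of the parabola of slope $\sigma$ is the
sum of the $\varepsilon_i$ over the graphs with slope $\sigma$ at $p'$.
The coefficients on the two sides thus agree, and they add to $m(p')$.
Then $p'$ is regular, a contradiction.

Hence $Z_0$ has no isolated points, and contains points $x_1<x<x_2$.
Over each component of $[x_1,x_2]\setminus Z_0$ the parabolas share two
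points, so there is at most one, and its coefficient is $m_0$. If
$m_0=0$, then $m=0$ on $[x_1,x_2]\times K$. Otherwise $m$ is, on that
set, $m_0$ times the indicator of the graph of a function $f$. This $f$
is a continuous selection from finitely many branches, each with
Lipschitz constant less than $2$ on $[x_1,x_2]$, so it has the same
property. By Lemma \ref{touch} it is an arc of a parabola. In both cases
the point of $Z$ above $x$ is regular, and this contradiction proves the
claim.

Now suppose that $m$ is not identically zero. Then some parabola has a
nonzero coefficient along its whole arc in the half-plane, and this arc
lies in the union of the graphs. For almost every $x\in(B-A,B+A)$, some
branch has the same value and slope as the parabola. For one of the two
covariances there is then $t>0$ with $r(t)=x$ and $|r''(t)|=|x-B|/A$. As
$x$ approaches either root, $|r''(t)|\to1$, which forces $t\to0$ and
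$x\to1$. So $B-A=B+A=1$, which is impossible. \fin

\noindent\emph{End of the proof of Theorem \ref{th3}:} On $\{y>0\}$,
$\mu$ is the sum over the branches of the images of
$\mathrm{d}x/\sqrt{W_i}$ under $x\mapsto(x,\sqrt{W_i},W_i'/2)$. Two
branches have equal derivatives almost everywhere on the set where they
agree. Proposition \ref{zero} therefore gives $\mu_X=\mu_Y$ on
$\{y>0\}$. On $\{y=0\}$ both measures are carried by points $(x,0,0)$,
because $r''=0$ almost everywhere on $\{r'=0\}$. Since
$\Lambda\varphi(x,0,0)=\varphi(0,x)$, Proposition \ref{distr} and
(\ref{D}) show that they agree there too. \fin

\section{Identifiability of the spectrum}\label{sec4}

\subsection{Differentiable processes}

\noindent\emph{Proof of Theorem \ref{th1}:} The first assertion follows
from Proposition \ref{inv} and Theorem \ref{th3}.

In case (a), $J_X$ is a homeomorphism of $[0,\infty]$ onto a compact
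arc. Every nonzero value of $J_Y$ belongs to the support of
$\mu_Y=\mu_X$, and hence to this arc. So $\tau=J_X^{-1}\circ J_Y$ is a
continuous map of $[0,\infty]$ to itself that fixes the ends and
preserves Lebesgue measure on $[0,\infty)$. Near a point $t$ with
$r_X'(\tau(t))\ne0$, the identities $r_Y=r_X\circ\tau$ and
$|r_Y'|=|r_X'\circ\tau|$ show that $\tau$ is $C^1$ with $|\tau'|=1$.
Since measure is preserved, a value $u$ with $r_X'(u)\ne0$ is taken only
once. These values are dense, as $J_X$ is one-to-one. Thus $\tau$ is
monotone, and a continuous nondecreasing map that preserves Lebesgue
measure on $[0,\infty)$ is the identity. Hence $r_Y=r_X$.

For (b) and (c), note that each covariance is strictly decreasing on
some $[0,t_0]$ and bounded away from $1$ afterwards. For $x$ just below
$1$, the unique $t>0$ with $r(t)=x$ is therefore
$\mu((x,1]\times\R^2)$. So $r_X=r_Y$ near the origin, and (b) follows by
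analytic continuation. In case (c), both covariances are characteristic
functions analytic at the origin. They are then analytic on $\R$, and
(b) applies. \fin

Condition (a) does not depend on the units, and it is generic in the
following sense.

\begin{prop}\label{generic}
Let $r$ be the covariance of any process in $\C$. For almost every
$b\in(0,\infty)^4$, the covariance
$r_b(t)=r(t)+\sum_{j=1}^4b_je^{-jt^2}$ satisfies condition (a).
\end{prop}
\emph{Proof:} If $J$ takes the same value at two finite points, then
$r_b$, $r_b'$ and $r_b''$ agree at two points $t,t'$ with $|t|<t'$,
after changing the sign of $t$ if necessary. On $\{|t|<t'\}$ consider
the $C^1$ map
\[
\Theta(b,t,t')=\big(r_b(t)-r_b(t'),\ r_b'(t)-r_b'(t')\big).
\]
The values and derivatives of $\sum_{j=1}^4b_ju^j$ can be prescribed at
the two points $e^{-t^2}$ and $e^{-t'^2}$, and $t'\neq0$, so
$\partial\Theta/\partial b$ has rank two. Hence $\{\Theta=0\}$ is a
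$C^1$ manifold of dimension four. Sard's theorem, applied to its
projection on $b\in\R^4$, shows that for almost every $b$ the matrix
$\partial\Theta/\partial(t,t')$ is invertible at all zeros of $\Theta$.
At a double point its columns would be opposite, so there is none.
Likewise, $\{(b,t):t>0,\ r_b(t)=r_b'(t)=0\}$ is a $C^1$ manifold of
dimension three. Its projection is a null set, so for almost every $b$
we have $J(t)\neq J(\infty)$ for all finite $t$. \fin

\subsection{Nondifferentiable processes}

\noindent\emph{Proof of Theorem \ref{th2}:} For a continuous function
$f$ and a compact interval $I$, let
\[
V_n(f,I)=\sup\sum_{i=1}^n|f(t_i')-f(t_i)|,
\]
the supremum being over $t_1\le t_1'\le\dots\le t_n\le t_n'$ in $I$.
This is a seminorm in $f$, it increases with $I$, and
$V_n(f\circ\theta,I)=V_n(f,\theta(I))$. Fix $\ell>0$ and put
$v_n(\ell)=\esp V_n(X,[0,\ell])$.

Since $\lambda_2=\infty$, we have
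$v_n(\ell)\ge n\,\esp|X(\ell/n)-X(0)|\to\infty$. Since
$\lambda_\gamma<\infty$, the paths are H\"older of some order $h>0$,
with integrable seminorm on $[0,\ell]$, so $v_n(\ell)\le Cn^{1-h}$.
Splitting $[0,2\ell]$ in two gives $v_n(2\ell)\le2v_n(\ell)\le
v_{2n}(2\ell)$. It follows that
\begin{equation}\label{gain}
v_n(2\ell)\ge2^{h/2}v_n(\ell)\quad\text{for infinitely many } n .
\end{equation}
Otherwise $v_{2n}(\ell)\ge2^{1-h/2}v_n(\ell)$ for all large $n$,
contrary to the upper bound.

The first and second moments of a Gaussian seminorm are comparable, so
$V_n(X,I)/v_n(\ell)$ is bounded in $L^2$ for $I=[0,\ell]$ and
$I=[0,2\ell]$. By the theorem of \citet{komlos}, a sequence bounded in
$L^1$ has a subsequence all of whose further subsequences have almost
surely convergent Ces\`aro means. We can thus choose $n_1<n_2<\cdots$
satisfying (\ref{gain}) so that in
\[
M(f,I)=\limsup_{N\to\infty}\frac1N\sum_{j\le N}\frac{V_{n_j}(f,I)}{v_{n_j}(\ell)}
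\]
the limit exists, almost surely and in $L^1$, for $f=X$ and these two
intervals.

Adding a smooth function to $f$ does not change $M(f,I)$. A stationary
Gaussian process is the sum of independent smooth processes,
corresponding to the frequency bands $j\le|\omega|<j+1$. By Kolmogorov's
zero-one law, $M(X,I)$ and $M(Y,I)$ are therefore almost surely equal to
constants $M_X(|I|)$ and $M_Y(|I|)$ in $[0,\infty]$, which are
nondecreasing in $|I|$. Taking expectations, $M_X(\ell)=1<M_X(2\ell)$.

Let $\ell_X=\inf\{l:M_X(l)>1\}\in[\ell,2\ell]$, and define
$\ell_Y\in[0,\infty]$ in the same way. Comparison with intervals having
rational ends shows that, almost surely, for all $t$,
\[
\inf\{t'>t:M(X,[t,t'])>1\}=t+\ell_X,
\]
and likewise for $Y$. As $M(Y,I)=M(X,\theta(I))$, we conclude that
$0<\ell_Y<\infty$ and
\[
\theta(t+\ell_Y)=\theta(t)+\ell_X\quad\text{for all } t .
\]
So $c=\ell_X/\ell_Y$ is the limit of $\theta(t)/t$, which does not
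depend on $\ell$, and $|\theta(t)-\theta(0)-ct|\le\ell_X\le2\ell$.
Letting $\ell\to0$ along a sequence gives $\theta(t)=\theta(0)+ct$.
Finally, the time averages of $Y(u)Y(u+t)$ and of $X(u)X(u+ct)$ have the
same almost sure limit. By the ergodic theorem its expectation is
$r_Y(t)=r_X(ct)$. \fin

\section{Applications and examples}\label{sec5}

\subsection{Spectral densities of sea waves}

Let $S$ be an even spectral density with $(1+\omega^2)S$ bounded and
integrable. Suppose that on some half-line $[\Omega,\infty)$ it is the
restriction of a function that is holomorphic and $O(|\omega|^{-2})$ in
a sector $|\arg(\omega-\Omega)|\le\delta$. The frequencies below
$\Omega$ contribute an entire function to $r$. In
$\int_\Omega^\infty e^{i\omega t}S(\omega)\dd\omega$, for $t>0$, the
path can be moved to the ray $\arg(\omega-\Omega)=\delta$, where the
integrand decays exponentially. So $r$ is analytic on $(0,\infty)$.

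With $\delta<\pi/4$, this applies to finite sums of tails of the form
\[
C\omega^{-n}\exp(-c_1\omega^{-n'})\,
c_2^{\,\exp(-c_3(\omega-\omega_p)^2)},\qquad n>3,\quad\omega\geq\Omega>\omega_p,
\]
with positive constants. These include the Pierson--Moskowitz and
JONSWAP spectra and the two-peak spectra of \citet{th}. No regularity of
$S$ is needed below $\Omega$. By Theorem \ref{th1}(b), two Gaussian seas
in this nonparametric class are warps of each other only if their
spectra differ by a change in the unit of time.

When $X,Y\in\C$ also have $\lambda_4<\infty$, the hypothesis can be
stated in terms of turning points. Suppose that the sequences of heights
of successive maxima and minima have the same law for $X$ and $Y$, under
the Palm distributions at a maximum. The Palm versions can then be
coupled to have the same sequence, and matching their monotone pieces
gives a homeomorphism between the paths. An ergodic process and its Palm
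version agree on invariant events, so they can be coupled as shifts of
one another \citep{thorisson}. Hence $Y$ is a warp of $X$. Under (a),
(b) or (c), the ordered heights of crests and troughs therefore
determine the spectrum, up to the unit of time.

\subsection{A two-sample test for warped records}

Let $X,Y\in\C$ be independent, with $q=2$ and unknown units. Each is
observed on $[0,T]$ up to an arbitrary increasing reparametrization. For
the first record, compute
\[
\hat\sigma^2=\int X^2|\mathrm{d}X|\Big/\int|\mathrm{d}X|,\qquad
\tilde X=X/\hat\sigma ,
\]
and cut $\tilde X$ into $b$ consecutive blocks of equal total variation
$v$. For a fixed $k\ge4$, form the vectors
\[
Z_i=v^{-1/2}\Big(\int_{\text{block }i}H_j(\tilde X)\,|\mathrm{d}\tilde X|\Big)_{3\le j\le k},
\qquad 1\le i\le b .
\]
Obtain $Z_{b+1},\dots,Z_{2b}$ from the second record in the same way,
and let
\[
Q=\Big\|\frac1b\sum_{i\le b}Z_iZ_i^t-\frac1b\sum_{i>b}Z_iZ_i^t\Big\|^2,
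\]
with the Frobenius norm. The $p$-value is the proportion of divisions of
the $2b$ vectors into two groups of size $b$ for which the statistic is
at least $Q$. It is unaffected by warping or rescaling either record.

\begin{prop}\label{test}
Reject when the $p$-value is at most $\epsilon\in(0,1)$. The probability
of rejection has a limit $\pi(b,k)$ as $T\to\infty$. If the normalized
covariances are equal, then $\pi(b,k)\le\epsilon$. If they are different
and one of (a), (b), (c) holds, then $\lim_{b\to\infty}\pi(b,k)=1$ for
every sufficiently large $k$.
\end{prop}
\emph{Proof:} We may normalize the processes, which only multiplies the
lengths of the records by constants. Since $F_0(T)/T\to\sqrt{2/\pi}$,
the blocks end at times $iT/b+o(T)$, and
$\hat\sigma^2-1=F_2(T)/F_0(T)=O_P(T^{-1/2})$. The difference
$H_j(cu)-c^jH_j(u)$ is a linear combination of the terms
$c^{j-2l}(c^2-1)^lH_{j-2l}(u)$ with $l\ge1$. For $c=1/\hat\sigma$ and
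$j\geq3$, each contributes $o_P(\sqrt T)$ to a block integral: either
$j-2l\ge1$ and $F_{j-2l}(T)=o(T)$, or $l\ge2$. By Proposition \ref{clt},
the $Z_i$ converge to independent centered normal vectors, with
covariance $\sqrt{\pi/2}\,(\Sigma_{jj'})_{3\le j,j'\le k}$ in each
sample. This matrix is not zero, because the fourth chaos gives
$\Sigma_{44}\ge(48/\pi)\int r^4$.

Apart from the observed division and its mirror image, every division
separates two vectors of one sample. Taking those two equal and nonzero,
and the others zero, shows that its statistic differs from $Q$ by a
polynomial that is not identically zero on the support of the limit law.
Such ties thus have limiting probability zero, and the rejection
probability converges to that of the limiting vectors. When the
covariances are equal, these are exchangeable, so
$\pi(b,k)\le\epsilon$.

Under the alternative, the proof of Theorem \ref{th1} shows that
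$\mu_X\ne\mu_Y$. By Theorem \ref{th3}, the two covariance matrices
differ for large $k$. As $b\to\infty$, the limiting statistic $Q$ then
tends to a positive constant, while its average over all divisions is
$O_P(1/b)$. By Markov's inequality the $p$-value tends to zero in
probability. \fin

\subsection{An exceptional family}

Let $\varrho$ be a smooth normalized covariance supported in $[-1,1]$.
For $l>2$,
\[
r_l(t)=\varrho(t)+\tfrac14\varrho(t-l)+\tfrac14\varrho(t+l)
\]
is again a normalized covariance, with the spectral density of $\varrho$
multiplied by $1+\frac12\cos l\omega$. Changing $l$ only changes the
time that $J$ spends at the origin, so $\mu$ and $\Sigma$ do not depend
on $l$. Some condition is therefore necessary in order to recover $r$
from $\Sigma$. This does not show that these processes are warps of one
another, since other invariant statistics may separate them. Whether two
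distinct normalized processes in $\C$ can ever be warps of each other
remains open.

\end{document}
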